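# Limits of Nearly Monotone Power Control for OFDM Wireless Networks with Non-Separable Utilities

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how far the monotone convergence guarantee for distributed interference pricing can be strengthened. Each user's utility is an increasing concave function of its total rate that vanishes at zero. We consider all algorithms in which users update one at a time and the total utility never falls more than a fraction θ ∈ (0,1) below its best previous value. Suppose that each sub-channel carries a vanishing share of the optimal utility. Then the best fraction of the optimum that can be guaranteed, over all networks and initial allocations, is exactly min{1, 1/(2(1−√θ))}. For networks that are also insensitive to a 3 dB change in power, we find the exact guarantee for each common utility function. It equals one for every θ only if the utility is linear. The impossibility results come from high-SNR networks in which the pricing algorithms of Shi, Berry and Honig, started from zero power, converge to the bad allocation. The matching guarantees are existence results and use global knowledge.**

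## I. Introduction

Sharing a spectrum band among interfering transmitters leads to a non-convex power allocation problem. In an OFDM network without central control, a natural approach is for users to exchange *interference prices* and update their powers in turn. The *Asynchronous Distributed Pricing (ADP)* algorithm of Huang, Berry and Honig [2] was first analyzed for utilities that separate across sub-channels. Shi, Berry and Honig [1] treated utilities of the total rate, which do not separate unless they are linear. They showed that a modified algorithm (MADP) increases the total utility monotonically for small steps, and that its fixed points satisfy the Karush-Kuhn-Tucker (KKT) conditions.

A monotone algorithm can be stopped by a very shallow local maximum. One may therefore hope to improve on [1] by tolerating a small temporary loss of utility, particularly when there are many sub-channels. In this paper we find exactly how much such a tolerance can achieve in the worst case.

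Consider the utility $1-e^{-0.1c}$ simulated in [1], in the limit where no single sub-channel matters. A small tolerance guarantees one half of the optimum from every initial allocation. Guaranteeing the whole optimum requires a tolerance of one quarter. We determine the curve between these points. For networks that are insensitive to a 3 dB change in power, we also determine the corresponding curve for every other increasing concave utility that vanishes at zero. The worst case already occurs with a number of users proportional to the number of sub-channels. With more users, it also occurs in flat channels and under i.i.d. Rayleigh fading.

Later work on pricing proves convergence to stationary points under broader conditions [3], [4]. Global optimization is NP-hard [5], but that does not say how much utility must be lost along the way. Our bounds hold with unlimited computation. The duality gap vanishes when the number of users is fixed and the number of sub-channels grows [5]–[7], and we give an analogous statement for the depth of local maxima. Gibbs sampling has been proposed to escape such maxima [8], and depth is the quantity that governs annealing [9]. The tolerance that we impose is that of record-to-record search [10].

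Our analysis uses submodularity, which has been applied to multi-carrier scheduling in [11]. The constant 1/2 is familiar from exchange search under a matroid constraint [12]. The closest work that we know is by Ohsaka and Matsuoka [13]. For a monotone submodular function, they connect two sets of equal size by exchanges while keeping half of the smaller value. They also give an instance in which 3/4 cannot be exceeded using only elements of the two sets. We prove an exchange lemma of this kind that is adapted to unequal endpoints and to a given utility. Our examples must, in addition, constrain every continuous choice of powers.

Section II gives the model. Section III presents the optimal guarantee, the examples and the matching paths. Section IV evaluates the guarantee numerically, and Section V concludes.

## II. System Model

We use the model of [1], with $M$ users and $K$ sub-channels of width $w$. Let $H_{ji}^k\ge0$ be the gain from transmitter $j$ to receiver $i$ on sub-channel $k$. User $i$ has SINR and rates

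$$\gamma_i^k=\frac{p_i^kH_{ii}^k}{n_0+\sum_{j\ne i}p_j^kH_{ji}^k},\qquad c_i^k=w\log(1+\gamma_i^k),\qquad c_i=\sum_k c_i^k, \tag{1}$$

where logarithms are natural. An allocation $\mathbf P$ is feasible if $p_i^k\ge0$ and $\sum_kp_i^k\le P_i^{max}$ for every $i$. The total utility is $U(\mathbf P)=\sum_iu_i(c_i(\mathbf P))$, and its maximum is $U^*>0$. Every utility is continuous, strictly increasing and concave on $[0,\infty)$, with $u_i(0)=0$. In particular, it is subadditive.

The price $\pi_j^k$ is user $j$'s marginal loss of utility per unit of interference on sub-channel $k$. It is zero when $p_j^k=0$. In the ADP algorithm, the updating user maximizes

$$u_i(c_i)-\sum_kp_i^k\sum_{j\ne i}\pi_j^kH_{ij}^k .$$

In the MADP algorithm, it replaces $u_i$ by a tangent and moves a fraction $\alpha_i$ of the way to the maximizer. When discussing these algorithms, we take $u_i$ to be differentiable for $c>0$ and allow any positive slope for the tangent at $c=0$.

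A *run* is a sequence of feasible allocations $\mathbf P(0),\mathbf P(1),\dots$ in which each step changes one user's power profile, by any amount. Write $U(n)=U(\mathbf P(n))$. For $0<\theta<1$, a run is *$\theta$-monotone* if

$$U(n)\ge(1-\theta)\,U(n')\qquad\text{for all } n'\le n. \tag{2}$$

The *guarantee* for a class of networks is the infimum, over networks and initial allocations, of the supremum of $U(n)/U^*$ over all $\theta$-monotone runs. No algorithm that satisfies (2) can guarantee more, whatever information it exchanges.

We use two properties of a network, each required for all feasible $\mathbf P$:

- It is *$\delta$-fine* if $\sum_iu_i(c_i^k(\mathbf P))\le\delta U^*$ for every $k$.
- It is *$\delta$-insensitive* if $U(\mathbf P/2)\ge U(\mathbf P)-\delta U^*$.

The first says that no sub-channel is worth much on its own. The second sets aside the coupling of sub-channels through the power budget, so that the effect of the utility can be seen separately.

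Let $R(\theta)$ be the limit, as $\delta\to0$, of the guarantee for $\delta$-fine networks with arbitrary utilities. Let $R_u(\theta)$ be the same limit for networks that are $\delta$-fine and $\delta$-insensitive and in which every user has utility $u$. Both limits exist because the classes shrink with $\delta$.

## III. Nearly Monotone Power Control

### A. The Optimal Guarantee

For $0<\rho\le1$, define

$$C_u(\rho)=\inf\left\{\frac{\sum_ju(a_j+b_j)}{\sum_ju(b_j)}\;:\;\sum_ju(a_j)=\rho\sum_ju(b_j)\right\}, \tag{3}$$

where the infimum is over finite lists of pairs of positive rates $(a_j,b_j)$. This is the least value of holding two allocations at once, when their separate values are $\rho$ and $1$. We have $1\le C_u(\rho)\le1+\rho$.

Scaling down the $a_j$ shows that $C_u(\rho)$ is nondecreasing. Scaling down the $b_j$ shows that $C_u(\rho)/\rho$ is nonincreasing. Hence $C_u$ is continuous, and the lower bound expressed by (3) extends to lists that contain zero rates. Let

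$$g_\rho(t)=(1-t)^2\rho+t(1-t)C_u(\rho)+t^2,\qquad m_u(\rho)=\min_{0\le t\le1}g_\rho(t), \tag{4}$$

and define the *depth* $D_u(\rho)=1-m_u(\rho)/\rho$. Then $D_u(\rho)=0$ if $C_u(\rho)\ge2\rho$, and otherwise

$$D_u(\rho)=\frac{(2\rho-C_u(\rho))^2}{4\rho\,(1+\rho-C_u(\rho))}. \tag{5}$$

The depth is continuous and vanishes for $\rho\le1/2$. It is nondecreasing because $g_\rho(t)/\rho$ is nonincreasing in $\rho$.

Our main result is the following.

*Proposition 1:* For every utility $u$ and every $0<\theta<1$,

$$R_u(\theta)=\max\{\rho\in(0,1]:D_u(\rho)\le\theta\}. \tag{6}$$

For arbitrary utilities, without the insensitivity assumption,

$$R(\theta)=\min\left\{1,\ \frac1{2(1-\sqrt\theta)}\right\}. \tag{7}$$

The proof, in Appendix D, combines the examples of Section III-B with the paths of Section III-C. We first evaluate (6) in some cases.

*Corollary 1:*

1) If $u(2c)/u(c)\to1$ as $c\to\infty$, then $R_u(\theta)$ equals (7). This includes $\log(1+c)$ and every bounded utility.
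2) If $u(c)=c^\beta$ with $0<\beta<1$, then $C_u(\rho)=(1+\rho^{1/\beta})^\beta$. Hence $R_u(\theta)\to(2^{1/\beta}-1)^{-\beta}$ as $\theta\to0$, and $R_u(\theta)=1$ exactly when $\theta\ge(2-2^\beta)/4$.
3) $R_u(\theta)=1$ for every $\theta>0$ if and only if $u$ is linear.

*Proof:* For 1), take a single pair with $a\le b$ and $b\to\infty$. This gives $C_u\equiv1$, so the depth is

$$D(\rho)=\Big(\big[1-\tfrac1{2\rho}\big]^+\Big)^2. \tag{8}$$

For 2), the reverse Minkowski inequality gives the lower bound on $C_u$, and a single pair attains it. The two consequences follow by solving $C_u(\rho)=2\rho$ and by evaluating $D_u(1)$.

For 3), a linear utility has $C_u(\rho)=1+\rho$, so $D_u\equiv0$. Any other utility has $u(2a)<2u(a)$ for some $a$. Then $C_u(1)<2$ and $D_u(1)>0$. ■

Thus the utilities of total rate that separate across sub-channels are exactly those for which an arbitrarily small tolerance suffices.

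### B. Traps for the ADP and MADP Algorithms

Call an allocation $\mathbf P^\circ$ a *$(\rho,\epsilon)$-trap* if it has two properties:

- $U(\mathbf P^\circ)\ge(\rho-\epsilon)U^*$.
- Every run from $\mathbf P^\circ$ that exceeds $(\rho+\epsilon)U^*$ first falls to $(m_u(\rho)+\epsilon)U^*$ or below.

*Proposition 2:* Let $0<\rho<1$ with $D_u(\rho)>0$, and let $\epsilon>0$ and $0<\alpha_0\le1$. There are constants $L$ and $\eta>0$ such that, for every large $K$, some $(3/K)$-fine and $(3/K)$-insensitive network with $M=LK$ users of utility $u$ has the following properties.

1) Start the ADP algorithm, or the MADP algorithm with steps in $[\alpha_0,1]$, from zero power. Use any order in which every user updates infinitely often. Then $U(n)$ is nondecreasing and the powers converge to a $(\rho,\epsilon)$-trap.
2) The limit remains a trap if up to $\eta M$ users may update simultaneously.

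The proof is in Appendix A. Each user has a *home* sub-channel, which offers rate about $a$, and a *target* sub-channel, which offers rate about $b$. A sub-channel can serve its home users or its target users, but not both.

We assign homes and targets along the edges of an expander graph. Whichever fraction $t$ of the sub-channels is handed to target users, about a fraction $t(1-t)$ of the users then has neither sub-channel. An equal fraction has both, and concavity prevents their gain from making up for the loss. This produces the profile (4).

These networks have carefully chosen frequency responses. The next result, proved in Appendix B, shows that the traps do not depend on this.

*Proposition 3:* For $u,\rho,\epsilon$ as above, there is a frequency-flat network, with direct gains equal to one and cross gains at most one, that is $\epsilon$-fine and $\epsilon$-insensitive and has a $(\rho,\epsilon)$-trap. With probability at least $1-\epsilon$, these three properties also hold after every link on every sub-channel undergoes i.i.d. Rayleigh fading.

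Here $M$ is of order $K^2$, and we do not claim that the trap is reached from zero power.

### C. Paths to the Optimum

We next show that no network has deeper traps. A *path* is a continuous curve of feasible allocations. The feasible set is a product over users, so a run can follow a path as closely as desired.

*Proposition 4:* Consider a $\delta$-fine network, a feasible $\mathbf P$, an optimal $\mathbf Q$, and $0<\rho\le1$.

1) If $U(\mathbf P)\le\rho U^*$, there is a path from $\mathbf P$ to $\mathbf Q$ on which
$$U\ge(1-D(\rho))\,U(\mathbf P)-6\delta U^*.$$
2) Suppose that the network is $\delta$-insensitive, all utilities equal $u$, $\rho<1$, and $U(\mathbf P)\le(1-\delta)\rho U^*$. Then there is a path from $\mathbf P$ to $\mathbf Q$ on which
$$U\ge(1-D_u(\rho))\,U(\mathbf P)-\frac{4\delta U^*}{1-\rho}.$$

The proof is in Appendix C. These bounds do not depend on the number of users. With few users a better bound follows from the dimension count that underlies Shapley-Folkman estimates of the duality gap [7].

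*Proposition 5:* In a $\delta$-fine network, every feasible $\mathbf P$ is joined to every optimal $\mathbf Q$ by a path on which $U\ge U(\mathbf P)-(4M+2)\delta U^*$.

*Proof:* Let $\mathbf v_k\in\mathbb R^{2M}$ list the changes, from $\mathbf P$ to $\mathbf Q$, in all users' rates and powers on sub-channel $k$. Consider the polytope

$$\Big\{(\mathbf z,t)\in[0,1]^{K+1}:\ \sum_kz_k\mathbf v_k=t\sum_k\mathbf v_k\Big\}.$$

The all-zero and all-one points are vertices, so a path of edges joins them. On an edge, at most $2M+1$ coordinates lie strictly between zero and one.

Along this path, let user $i$ send $[1-2z_k]^+p_i^k+[2z_k-1]^+q_i^k$ on sub-channel $k$. This is at most $(1-z_k)p_i^k+z_kq_i^k$, so the power equations give feasibility. The rate equations give

$$c_i\ge(1-t)c_i(\mathbf P)+t\,c_i(\mathbf Q)-\sum_{k:\,0<z_k<1}\big(c_i^k(\mathbf P)+c_i^k(\mathbf Q)\big).$$

By concavity, subadditivity and fineness, $U\ge(1-t)U(\mathbf P)+tU^*-2(2M+1)\delta U^*$. ■

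Hence the necessary loss vanishes, relative to $U^*$, whenever $M\delta\to0$. The networks of Proposition 2 have bounded $M\delta$ and a constant loss, so this condition cannot be weakened to $M\delta=O(1)$.

## IV. Numerical Results

Table I evaluates (6) for three utilities.

TABLE I
THE OPTIMAL GUARANTEE $R_u(\theta)$

| $u(c)$ | $\theta\to0$ | $0.01$ | $0.05$ | $0.10$ | $0.25$ |
|---|---|---|---|---|---|
| $1-e^{-0.1c}$ | 0.500 | 0.556 | 0.644 | 0.731 | 1 |
| $\sqrt c$ | 0.577 | 0.651 | 0.772 | 0.892 | 1 |
| $c$ | 1 | 1 | 1 | 1 | 1 |

For example, take the first utility and $\rho=3/4$. Up to an arbitrarily small error, the MADP algorithm stops at three quarters of the optimum in the network of Proposition 2. To do better, the network must hand over one third of its sub-channels, at which point it has at most two thirds of the optimum. Proposition 4 shows that, in the same limit, no allocation of this value requires a larger loss.

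These are worst-case values. The examples use SNRs far above those simulated in [1], and they do not predict performance for randomly placed users.

## V. Conclusions

We have determined what nearly monotone power control can guarantee from an arbitrary initial allocation when each sub-channel carries a vanishing share of the utility. For every nonlinear utility in our model, interference pricing can converge to an allocation that cannot be substantially improved without first losing a constant fraction of the total utility. Larger steps, more sub-channels and a different update order do not remove this obstacle.

The paths that match these bounds are built from an optimal allocation, so they do not give an efficient distributed algorithm. It remains open how deep the traps can be when the gains are determined by distances in the plane. Utilities that are unbounded below, such as $\log c$, are also outside our model.

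## Appendix A
## Proof of Proposition 2

We may assume that $\epsilon<\rho$. Let $t^*\in(0,1/2]$ minimize $g_\rho$. Since $g_\rho$ is a convex quadratic with leading coefficient at most one,

$$g_\rho\le1\text{ on }[0,1],\qquad g_\rho\le\rho\text{ on }[0,t^*],\qquad g_\rho(t)\le m_u(\rho)+(t-t^*)^2. \tag{9}$$

*The network.* Choose a list $(a_j,b_j)$, $j=1,\dots,J$, whose sums

$$A=\sum_ju(a_j),\qquad B=\sum_ju(b_j),\qquad C=\sum_ju(a_j+b_j)$$

satisfy $A=\rho B$ and $C\le(C_u(\rho)+\epsilon/2)B$. Fix an even $d$ with $1/\sqrt d\le\epsilon/8$. For all large $K$, there is a simple $d$-regular graph on $\{1,\dots,K\}$ whose second largest eigenvalue is at most $2\sqrt{d-1}+1\le3\sqrt d$ [14].

Take $K$ large enough that also $1/K<\min\{\epsilon/4,t^*\}$. Then take $w$ so small that $Ju(6w)\le B/K$ and that every $e^{a_j/w}$ and $e^{b_j/w}$ exceeds 8. Let $S$ be the largest of these exponentials, and set $G=4KS/\alpha_0$.

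There is one user $(k,l,j)$ for each ordered pair $(k,l)$ of adjacent vertices and each $j$, so $M=dJK$. The noise and all power budgets equal one. The user's direct gain is $e^{a_j/w}$ on its home $k$, $e^{b_j/w}$ on its target $l$, and 4 elsewhere.

On each sub-channel the users form two groups: its target users, and everyone else. Cross gains equal $G$ between the groups and zero within a group.

*A bound on all allocations.* Given $\mathbf P$, let $\mathcal R$ be the set of sub-channels on which some home user has SINR above one. Put $s=|\mathcal R|/K$ and $t=1-s$.

The SINRs of two users in different groups have product at most $S^2/G^2<1$. So every target user of a sub-channel in $\mathcal R$ has SINR below one there. The sub-channels with direct gain 4 give a user total rate at most $4w$. Therefore user $(k,l,j)$ has rate at most

$$a_j\mathbf 1\{k\in\mathcal R\}+b_j\mathbf 1\{l\notin\mathcal R\}+6w.$$

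Let $\chi$ be the fraction of ordered adjacent pairs with both ends in $\mathcal R$. Splitting the indicator vector of $\mathcal R$ into its constant and orthogonal parts gives

$$\chi\le s^2+3s(1-s)/\sqrt d\le s^2+1/\sqrt d .$$

By regularity and subadditivity,

$$\frac{U(\mathbf P)}{dK}\le\chi A+(s-\chi)C+(1-2s+\chi)B+Ju(6w).$$

The coefficient of $\chi$ is $A+B-C\in[0,B]$. With $U_0=dKB$, we obtain

$$U(\mathbf P)\le\big(g_\rho(t)+\epsilon/2\big)U_0. \tag{10}$$

Placing all power on the targets gives utility at least $U_0$. Hence $U_0\le U^*\le(1+\epsilon/2)U_0$.

A single sub-channel is worth at most $d(A+B)+Mu(4w)\le3U^*/K$. Halving all powers reduces each user's rate by at most $6w$, and so costs at most $Mu(6w)\le U^*/K$. This proves fineness and insensitivity.

*The algorithms.* Let $i_0$ be the first user to update, and let $l_0$ be its target. Call a sub-channel *open* to user $i$ if $i$ is in the same group as $i_0$ there. Every user has an open sub-channel, and all are open to $i_0$.

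Let $\mathbf p_i^\circ$ be user $i$'s waterfilling allocation over its open sub-channels, without interference. All noise-to-gain ratios are at most $1/4$, and at most two are smaller than $1/4$. The water level therefore lies in $[\frac14+\frac1{2K},\frac54]$. In particular, each open sub-channel receives power at least $1/(2K)$.

Initially all prices vanish, so the best response of $i_0$ is $\mathbf p_{i_0}^\circ$. We claim that from then on users transmit only on open sub-channels, and that $i_0$ sends at least $\alpha_0/(2K)$ on each sub-channel.

Suppose that this holds before user $i$ updates. On an open sub-channel, $i$ receives no interference. It also pays nothing there, since the other group is silent. On any other sub-channel its noise-to-gain ratio, including interference, is at least $G\alpha_0/(2KS)=2$, which is above the water level.

Thus $\mathbf p_i^\circ$ uniquely maximizes the rate of $i$ and has zero cost. It is the best response in both algorithms, and the claim is preserved. Each profile consequently increases to $\mathbf p_i^\circ$, and $U(n)$ is nondecreasing.

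In the limit $\mathbf P^\circ$, a user's home is open unless it is $l_0$. On an open home, $1+\gamma\ge e^{a_j/w}/4>2$. Hence $t=1/K$, and

$$U(\mathbf P^\circ)\ge d(K-1)\big(A-Ju(2w)\big)\ge(\rho-2/K)U_0\ge(\rho-\epsilon)U^*.$$

*The trap.* Whether a sub-channel belongs to $\mathcal R$ depends only on the powers of its home and target users. So each updating user affects the membership of at most two sub-channels. With $\eta=\epsilon/(4dJ)$, a step by at most $\eta M$ users changes $t$ by at most $\epsilon/2$. For large $K$ this includes single-user steps.

By (9) and (10), the utility is below $(\rho+\epsilon)U^*$ as long as $t\le t^*$. The first allocation with $t>t^*$ has $t\le t^*+\epsilon/2$, and hence utility at most $(m_u(\rho)+\epsilon)U^*$. ■

## Appendix B
## Proof of Proposition 3

Choose a list as in Appendix A, with $A=\rho B$ and $C/B$ close to $C_u(\rho)$. Let $h$ be its largest rate. Place $J$ users, one of each type $j$, in every cell of a $K\times K$ array. Set all budgets and direct gains to one, and let $n_0=e^{-h/w}$.

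The cross gain into a receiver of type $j$ is:

- zero from its own cell;
- $e^{-a_j/w}$ from another cell in its row;
- $e^{-b_j/w}$ from another cell in its column;
- one otherwise.

Allow each gain on each sub-channel to be multiplied by an arbitrary factor in $[1/F,F]$. Given $K$, choose $F\ge1$ so that all Rayleigh factors lie in this interval with probability at least $1-\epsilon$.

Below, $o(1)$ denotes a quantity that can be made arbitrarily small by choosing the list, then $K$, and finally $w$. Put $\zeta=w\log(1+F^2)$ and $U_0=K^2B$. No rate on a sub-channel exceeds $h+\zeta$.

Call a user *served* on a sub-channel if its SINR there exceeds $F^2$. Two users whose cells share neither a row nor a column have SINR product at most $F^4$. So the served users lie on one line, meaning a row or a column.

Consider the served user with the largest power. Every served user of type $j$ outside that user's cell has rate at most $a_j+\zeta$ if the line is a row, and at most $b_j+\zeta$ if it is a column. Users that are not served have rate at most $\zeta$.

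A *labeling* assigns a line to each sub-channel. Say that it *covers* $\mathbf P$ if, on each sub-channel, all but $J+1$ users obey these rate bounds. That is, their rate is at most $a_j+\zeta$ on the assigned row, $b_j+\zeta$ on the assigned column, and $\zeta$ off the line. We have shown that every allocation has a covering labeling with at most $J$ exceptions per sub-channel.

Suppose that a covering labeling uses row $k$ on $x_k$ sub-channels and column $l$ on $y_l$ sub-channels. Put $t=\sum_ly_l/K$. Then

$$U(\mathbf P)\le\sum_{k,l,j}u(x_ka_j+y_lb_j)+Mu(K\zeta)+K(J+1)u(h+\zeta).$$

For fixed $t$, concavity shows that the first sum is largest when every $x_k$ and $y_l$ is zero or one. Hence

$$U(\mathbf P)\le\big(g_\rho(t)+o(1)\big)U_0. \tag{11}$$

If column $l$ sends at full power on sub-channel $l$, for every $l$, then each user of type $j$ has rate at least $b_j-w\log(F^2KJ)$. So $U^*=(1+o(1))U_0$. The corresponding allocation $\mathbf P^\circ$ by rows has utility $(\rho+o(1))U_0$, and it is covered by a labeling $\sigma_0$ with $t=0$.

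A single sub-channel is worth at most $KJu(h+\zeta)+Mu(\zeta)$, and halving the powers costs at most $Mu(Kw)$. Both quantities are $o(1)U_0$.

Now consider a run from $\mathbf P^\circ$. Silence the user that moves at step $n$, and let $\sigma_n$ cover the resulting allocation with at most $J$ exceptions per sub-channel. Silencing a user does not reduce any other rate. So $\sigma_n$ covers both $\mathbf P(n-1)$ and $\mathbf P(n)$.

Change $\sigma_n$ into $\sigma_{n+1}$ one label at a time. Every intermediate labeling covers $\mathbf P(n)$, and $t$ moves in steps of at most $1/K$. If $U(n)>(\rho+\epsilon)U^*$, then $\sigma_n$ has $t>t^*$ by (9) and (11). Some earlier allocation is therefore covered by a labeling with $|t-t^*|\le1/K$. Its utility is at most $(m_u(\rho)+o(1))U^*$. ■

## Appendix C
## Proof of Proposition 4

Let $E=\{e_1,e_1',\dots,e_K,e_K'\}$. For $T\subseteq\{1,\dots,K\}$, put

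$$Y_T=\{e_k':k\in T\},\qquad X_T=Y_T\cup\{e_k:k\notin T\}.$$

Write $E_P=\{e_1,\dots,e_K\}$ and $E_Q=\{e_1',\dots,e_K'\}$.

*Lemma 1:* Let $f$ be nondecreasing and submodular on $E$, with $f(\emptyset)=0$ and $f(\{e\})\le\Delta$ for all $e$. Put $A=f(E_P)$, $B=f(E_Q)$ and $C=f(E)$, and suppose that $A\le B$. Let $m<B$ satisfy

$$m\le(1-t)^2A+t(1-t)C+t^2B\qquad\text{for all }t\in[0,1]. \tag{12}$$

Then the indices can be ordered so that every initial segment $T$ has

$$f(X_T)\ge m-\Delta-\frac{\Delta B}{B-m}.$$

The quadratic in (12) is the sampling bound of Feige, Mirrokni and Vondrák [15]. Here we need one order that is good at every step.

*Proof:* Scale so that $B=1$. For the current set $T$, let

$$x=f(X_T),\qquad y=f(Y_T),\qquad z=f(X_T\cup E_Q),\qquad v=2-y-z\le1.$$

Let $\partial_k$ denote the change caused by adding $k$ to $T$. Submodularity gives the following bounds, with sums over $k\notin T$:

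$$\sum_k\partial_ky\ge1-y,\qquad\sum_k\partial_kz\ge-(z-1),\qquad\sum_k\partial_kx\ge(z-x)-(x-y).$$

For the last one, $\partial_kx$ is at least the gain from adding $e_k'$ to $X_T$ minus the loss from removing $e_k$ from $X_T$. These gains sum to at least $z-x$, and these losses sum to at most $x-y$. Thus

$$\sum_k\partial_kv\le-v,\qquad\sum_k\partial_kx\ge2-v-2x. \tag{13}$$

Put $v^*=2(1-m)$ and

$$\psi(v)=m+\frac{([v-v^*]^+)^2}{2v^*}.$$

For $v\ge v^*$, this equals $1-v+v^2/(2v^*)$.

Initially $x=A$ and $v=2-C$, and we claim that $x\ge\psi(v)$. If $v\le v^*$, take $t=0$ in (12). Otherwise take $1-t=v^*/v$, which gives $A-1+v\ge v^2/(2v^*)$.

Whenever $x\le\psi(v)$, (13) and $\psi'\ge0$ give

$$\sum_k\big(\partial_kx-\psi'(v)\,\partial_kv\big)\ge2-v-2\psi(v)+v\psi'(v)=[v^*-v]^+\ge0.$$

In this case choose a $k$ whose term is nonnegative. The gap $\psi(v)-x$ then grows by at most $(\partial_kv)^2/(2v^*)$.

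When $x>\psi(v)$, choose any $k$. We have $\partial_kx\ge-\Delta$, $|\partial_kv|\le\Delta$, and $\psi'\le1/v^*$ on $(-\infty,1]$. So the new gap is at most $\Delta+\Delta/v^*$.

Over the whole order, $y$ increases by $1$ and $z$ decreases by $C-1\le1$. Hence the squares $(\partial_kv)^2$ sum to at most $2\Delta$. The gap therefore never exceeds $\Delta+2\Delta/v^*=\Delta+\Delta/(1-m)$. Since $\psi\ge m$, the lemma follows. ■

We now build $f$ from two feasible allocations $\mathbf P$ and $\mathbf Q$. Let $p_i(e_k)$ and $c_i(e_k)$ be user $i$'s power and rate on sub-channel $k$ under $\mathbf P$. Define $p_i(e_k')$ and $c_i(e_k')$ from $\mathbf Q$ in the same way. For $X\subseteq E$, set

$$r_i(X)=\max\Big\{\sum_{e\in X}\xi_{ie}c_i(e):\ 0\le\xi_{ie}\le1,\ \sum_{e\in X}\xi_{ie}p_i(e)\le P_i^{max}\Big\}$$

and $f(X)=\sum_iu_i(r_i(X))$. The greedy solution of this fractional knapsack problem gives

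$$r_i(X)=\int_0^\infty\min\Big\{P_i^{max},\sum_{e\in X:\ c_i(e)>\tau p_i(e)}p_i(e)\Big\}\,d\tau .$$

Each integrand is nondecreasing and submodular in $X$. So is $r_i$, and so is $f$, because $u_i$ is increasing and concave. Also $f(E_P)=U(\mathbf P)$, $f(E_Q)=U(\mathbf Q)$, and $f(\{e\})\le\delta U^*$.

Suppose that $X$ contains at most one element for each sub-channel, and that $\xi$ is feasible for $X$. Let user $i$ send $\xi_{ie}p_i(e)$ on the sub-channel of each $e\in X$, and nothing elsewhere. Interference is no larger than in the allocation from which $e$ came, and $\log(1+\xi\gamma)\ge\xi\log(1+\gamma)$. The utility is therefore at least

$$\sum_iu_i\Big(\sum_{e\in X}\xi_{ie}c_i(e)\Big),$$

which is concave in $\xi$.

To exchange $e_k$ for $e_k'$, interpolate linearly from an optimal $\xi$ for $X_T$ to one for $X_T\setminus\{e_k\}$, and from there to one for $X_{T\cup\{k\}}$. Along this *exchange path*,

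$$U\ge f(X_T\setminus\{e_k\})\ge f(X_T)-\delta U^*. \tag{14}$$

For $E_P$ and $E_Q$, choose $\xi\equiv1$, which gives $\mathbf P$ and $\mathbf Q$ themselves. By Lemma 1, there is a path from $\mathbf P$ to $\mathbf Q$ on which

$$U\ge m-2\delta U^*-\frac{\delta U^*B}{B-m}. \tag{15}$$

Both claims are trivial if $U(\mathbf P)=0$, so assume otherwise.

*Part 1:* Here $C\ge B=U^*$. The value $m=(1-D(\rho))A$ is at most $(1-D(A/B))A$, which is the minimum of the quadratic in (12) when $C=B$. So $m$ satisfies (12), and $m\le3B/4$. Then (15) gives the claim.

*Part 2:* Apply the construction to $\mathbf P/2$ and $\mathbf Q/2$. We have $B\ge(1-\delta)U^*$ and $U(\mathbf P)-\delta U^*\le A\le\rho B$. All of $E$ now fits within each budget, so

$$C=\sum_iu\big(c_i(\mathbf P/2)+c_i(\mathbf Q/2)\big)\ge C_u(A/B)\,B.$$

Thus $m=(1-D_u(\rho))A$ satisfies (12), and $B-m\ge(1-\rho)B$. Extend the path in (15) by scaling $\mathbf P$ down to $\mathbf P/2$ and scaling $\mathbf Q/2$ up to $\mathbf Q$. Utility is nondecreasing in a common scale factor, so it is at least $A$ on both extensions. Collecting the errors gives the claim. ■

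## Appendix D
## Proof of Proposition 1

Let $\bar\rho$ be the right side of (6).

*No run does better.* Take $\bar\rho<\rho<1$, so that $m_u(\rho)<(1-\theta)\rho$. Choose $\epsilon$ small enough that $m_u(\rho)+\epsilon<(1-\theta)(\rho-\epsilon)$. No $\theta$-monotone run from a trap of Proposition 2 then exceeds $(\rho+\epsilon)U^*$. Letting $K\to\infty$, $\epsilon\to0$ and $\rho\downarrow\bar\rho$ gives $R_u(\theta)\le\bar\rho$. A bounded utility has depth (8), so the same networks give the upper bound in (7).

*Some run does this well.* Fix $0<\rho_0<\rho_1<\bar\rho$. For $t>0$, the ratio $g_\rho(t)/\rho$ is strictly decreasing in $\rho$, and at $t=0$ it equals one. Hence $D_u(\rho_1)<\theta$. Choose $\theta'$ with $\max\{\theta/2,D_u(\rho_1)\}<\theta'<\theta$.

We claim that, for small $\delta$, every $\mathbf P$ with $0<U(\mathbf P)<\rho_0U^*$ starts a path on which $U\ge(1-\theta')U(\mathbf P)$ and which gains at least

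$$\lambda=\min\{1-\rho_0,\ 1/(4K)\}\,U^*.$$

*Case 1: $U(\mathbf P)\ge U^*/4$.* Part 2 of Proposition 4, with $\rho=\rho_1$, gives the path once $\rho_0\le(1-\delta)\rho_1$ and $16\delta/(1-\rho_1)\le\theta'-D_u(\rho_1)$.

*Case 2: $U(\mathbf P)<U^*/4$.* Build $f$ from $\mathbf P$ and an optimal $\mathbf Q$, and let $A=U(\mathbf P)$. The losses $A-f(E_P\setminus\{e_k\})$ sum to at most $A$. Let $T$ be the set of indices whose loss is at most $\theta A/2$. It omits at most $2/\theta$ indices, so $f(Y_T)\ge7U^*/8$ if $\delta\le\theta/16$. By submodularity,

$$\sum_{k\in T}\big(f(X_{\{k\}})-A\big)\ge f(Y_T)-2A\ge U^*/4.$$

Some exchange with $k\in T$ therefore gains at least $U^*/(4K)$. By the first inequality in (14), its path keeps $U\ge(1-\theta/2)A$. This proves the claim.

Choose $\kappa>0$ with $(1-\theta')/(1+\kappa)>1-\theta$. Follow the path from $\mathbf P$ until the utility first reaches $\min\{(1+\kappa)U(\mathbf P),\,U(\mathbf P)+\lambda\}$, and repeat from there. After finitely many stages the utility is at least $\rho_0U^*$.

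Each stage begins at the best value so far. On the combined path, the utility is therefore positive and at least $(1-\theta')/(1+\kappa)$ times every earlier value. Take closely spaced points on this path and move between them one user at a time. By uniform continuity, the resulting run is $\theta$-monotone.

If the initial utility is zero, one user can first make it positive. Thus $R_u(\theta)\ge\rho_0$ for every $\rho_0<\bar\rho$, which proves (6).

For arbitrary utilities, the same argument applies with $D$ in place of $D_u$ and Part 1 of Proposition 4 in Case 1. Solving $D(\rho)\le\theta$ gives (7). ■
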